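# Tight Dimension Bounds for Scaling Embeddings of Doubling Metrics into Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abraham, Bartal and Neiman embedded every finite metric space $X$ into Euclidean space with polylogarithmic distortion in dimension $O(\dim(X))$, where $\dim(X)$ is the doubling dimension. To obtain polylogarithmic *coarse scaling* distortion, and with it constant average distortion, they used dimension $O(\dim(X)\log\dim(X))$. We prove that this larger bound is optimal for coarse scaling distortion. Our main theorem gives spaces of doubling dimension $\Theta(k)$ for which every non-contractive embedding into $\ell_2^D$ with polylogarithmic distortion multiplies the diameter by $\Omega(k^{k/(2D)})$. A similar bound holds in $\ell_p^D$ for each fixed $p<\infty$, and we give an embedding that matches it up to the constant in the exponent. We also show that the obstruction disappears for ordinary scaling distortion. For each fixed $\theta\in(0,1]$, dimension $O(\dim(X)/\theta)$ suffices for scaling distortion $O(\log^{1+\theta}(2/\epsilon))$, and hence for constant average distortion.

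## 1 Introduction

How many coordinates are needed to represent a metric space of small intrinsic dimension? The usual measure of intrinsic dimension is the *doubling dimension* $\dim(X)=\log_2\lambda$, where $\lambda$ is the least number of balls of radius $r/2$ that always suffice to cover a ball of radius $r$. Comparing volumes shows that $\Omega(\dim(X))$ coordinates may be needed. A line of work starting with Assouad [3] asks when this is the only obstruction.

Abraham, Bartal and Neiman [1] showed that it is the only obstruction to polylogarithmic distortion. They embed every $n$-point space into $\ell_p^D$ with $D=O(\dim(X)/\theta)$ and distortion $O(\log^{1+\theta}n)$. Chan, Gupta and Talwar [10] gave a related tradeoff, and Naor and Neiman [19] proved an analogue for snowflakes.

The second result of [1] gives much better guarantees for most pairs. It is an embedding with coarse scaling distortion $O(\log^{26}(2/\epsilon))$, whose average distortion is therefore a universal constant [1, Theorems 1.2 and 3.1]. Here the dimension rises to $O(\dim(X)\log\dim(X))$. The volume bound does not account for the extra factor, and one might attribute it to the use of the Local Lemma in the proof.

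Lower bounds beyond the volume bound are known when the distortion is small. There are doubling subsets of $\ell_p$ with no bi-Lipschitz embedding into any $\ell_p^D$, both for $p>2$ [6] and, by a recent construction, for $p=2$ [21]. Naor and Ren [20] proved superlinear dimension bounds for constant distortion embeddings of Euclidean snowflakes into $\ell_p$ with $p$ large. These results do not explain the extra factor, since at distortion $O(\log^2 n)$ dimension $O(\dim(X))$ always suffices.

We show that the factor $\log\dim(X)$ is forced by topology, and that it is forced by the coarse guarantee specifically.

**1.1 Our results** An embedding $f$ of $(X,d)$ into a normed space is *non-contractive* if $\|f(x)-f(y)\|\ge d(x,y)$ for all $x,y$. The distortion of a pair is then $\|f(x)-f(y)\|/d(x,y)$. The *distortion* of $f$ is the maximum over all pairs, and the *$\ell_q$-distortion* is the $L_q$ norm over a uniformly random pair. Let $n=|X|$, and let $r_\epsilon(x)$ be the least radius of a closed ball around $x$ with at least $\epsilon n$ points. The following notions come from [16, 2].

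**Definition 1.1.** *A non-contractive embedding has* scaling distortion *$\alpha(\cdot)$ if, for every $\epsilon\in(0,1]$, all but an $\epsilon$ fraction of the pairs have distortion at most $\alpha(\epsilon)$. It has* coarse scaling distortion *$\alpha(\cdot)$ if, for every $\epsilon\in(0,1]$, this bound holds for every pair in*
$$\hat G(\epsilon)=\{\{x,y\}: d(x,y)>\max\{r_{\epsilon/2}(x),r_{\epsilon/2}(y)\}\}.$$

Our example is the discrete torus $T_{k,N}$, for $k\ge2$. It is the product of $k$ cycles, each with $2N$ edges of length $1/N$, under the maximum metric. It has $(2N)^k$ points and diameter $1$, and $k\le\dim(T_{k,N})\le2k$. Write $\bar p=\max\{p,2\}$. The main theorem is a lower bound on the diameter of the image.

**Theorem 1.1.** *Let $1\le p<\infty$. Every non-contractive embedding $f:T_{k,N}\to\ell_p^D$ with distortion at most $N/8$ satisfies*
$$\operatorname{diam} f(T_{k,N})\ \ge\ \frac1{200}\,k^{k/(\bar pD)}.$$

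The permitted distortion $N/8=n^{1/k}/16$ is far more than polylogarithmic when $N$ is large. A coarse scaling embedding of the torus must nearly preserve its diameter, which gives the following.

**Corollary 1.2.** *Let $C\ge1$, let $k$ be sufficiently large in terms of $C$, and let $N\ge k^{C+1}$. For $1\le p<\infty$, every embedding of $T_{k,N}$ into $\ell_p^D$ with coarse scaling distortion $C\log^C(2/\epsilon)$ has*
$$D\ \ge\ \frac{k\log k}{11\,C\,\bar p}.$$

Thus the dimension $O(\dim(X)\log\dim(X))$ in [1, Theorem 3.1] is optimal for every fixed $p<\infty$, even if $26$ is replaced by any other constant. For $N=\lceil k^{C+1}\rceil$ the lower bound is $\Omega(\log n)$, which matches the upper bound for *arbitrary* metrics [2]. So doubling dimension $O(\log n/\log\log n)$ can give no asymptotic saving at all.

In dimension $O(\dim(X)/\theta)$, the same argument forces distortion $\dim(X)^{\Omega(\theta)}$ on some pair of $\hat G(1/2)$. This tradeoff has the right form. Below, $O_\theta(\cdot)$ hides a factor polynomial in $1/\theta$, and the constants in the dimension are universal.

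**Theorem 1.3.** *For every $\theta\in(0,1]$ and $1\le p\le\infty$, every finite metric space $X$ embeds into $\ell_p^D$ with $D=O(\dim(X)/\theta)$ and coarse scaling distortion*
$$O_\theta\big((\dim(X)+\log(2/\epsilon))^{\theta}\,\log(2/\epsilon)\big).$$

If the embedding may choose its exceptional pairs, the dependence on $\dim(X)$ can be removed from the distortion.

**Theorem 1.4.** *For every $\theta\in(0,1]$ and $1\le p\le\infty$, every finite metric space $X$ embeds into $\ell_p^D$ with $D=O(\dim(X)/\theta)$ and scaling distortion $O_\theta(\log^{1+\theta}(2/\epsilon))$. In particular, the $\ell_q$-distortion is $O_\theta(q^{1+\theta})$ for all $1\le q<\infty$.*

For fixed $\theta$, this contains the main theorem of [1], and it improves both the dimension and the exponent in [1, Theorem 1.2]. The dimension is optimal by the volume bound for the uniform metric. For fixed $p<\infty$, the worst-case dimension needed for a $\operatorname{polylog}(2/\epsilon)$ guarantee is therefore:

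- $\Theta(\dim(X))$ for scaling distortion;
- $\Theta(\dim(X)\log\dim(X))$ for coarse scaling distortion.

**1.2 Applications** An embedding has *prioritized distortion* $\alpha(\cdot)$ if, for a given ordering of the points, all pairs containing the $j$-th point have distortion at most $\alpha(j)$ [12]. Bartal, Filtser and Neiman [5] showed that for non-contractive embeddings this is essentially equivalent to coarse scaling distortion.

Theorem 1.1 applies to such embeddings directly, since the image of the torus has diameter at most $2\alpha(1)$. For fixed $p<\infty$, a non-contractive embedding of $T_{k,N}$ into $\ell_p$ with distortion at most $N/8$ needs dimension $\Omega(k\log k)$ as soon as it preserves the distances from *one* point up to a constant.

The lower bound also holds for normed spaces of bounded volume ratio, which include all finite-dimensional subspaces of $L_p$ for $1\le p\le2$. See Remark 2.2.

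**1.3 Preliminaries** Logarithms are to base $2$, balls are closed, and $t_+=\max\{t,0\}$. An $r$-net is a maximal set with pairwise distances at least $r$. If $\dim(X)\le k$ and $R\ge r$, a ball of radius $R$ contains at most $(4R/r)^k$ points of an $r$-net.

We give $\ell_p^D$ the normalized norm $D^{-1/p}\|y\|_p$. This changes the space by an isometry and makes the norm non-decreasing in $p$.

We use two classical results.

- **The Poincaré–Miranda theorem** [17]. Let $G:[0,1]^k\to\mathbb R^k$ be continuous. If for every $i$ we have $G_i\le a$ on the face $u_i=0$ and $G_i\ge b$ on the face $u_i=1$, then the image of $G$ contains $[a,b]^k$.
- **The Lovász Local Lemma** [4]. Consider finitely many events determined by independent variables. Suppose each has probability at most $\pi$ and shares variables with at most $M$ of the events, counting itself. If $e\pi M\le1$, then with positive probability none occurs.

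## 2 A Lower Bound for the Discrete Torus

This section proves Theorem 1.1 and Corollary 1.2.

### 2.1 Proof Overview

**Why packing is not enough.** The torus has only $2^{O(k)}$ points at constant pairwise distance, and these fit in a bounded ball of dimension $O(k)$. We use instead that the image of a fine grid is nearly continuous.

**Counting faces.** Take $p=2$, and tile the target by cubes of diameter $1/8$. A ball of radius $R\ge1$ meets only $O(R)^D$ faces of this tiling. We interpolate the embedding on a solid $k$-cube and push the resulting surface onto the $k$-dimensional faces. Opposite sides of the cube stay far apart, so the surface has $k$-volume at least $2^{-k}$. Each face has side $O(1/\sqrt D)$, so at least $D^{k/2}$ distinct faces are used. This forces $R=\Omega(D^{k/(2D)})$.

The push onto faces is the deformation of Federer and Fleming [14]. The volume estimate follows the proof of the cube inequality of Besicovitch [7] and Derrick [11]. Bounding the complexity of a thickly embedded set by the volume around it is a theme of Gromov and Guth [15]. What matters here is how these estimates depend on the dimension.

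### 2.2 The Main Lemma

Let $Q=\{0,1/N,\dots,1\}^k$ with the maximum metric. It sits isometrically in $T_{k,N}$.

**Lemma 2.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^D$ whose unit ball has volume at most $v^D$, with $\|y\|\le\|y\|_\infty$ and $\|y\|\le\kappa\|y\|_2$ for all $y$. Suppose $f:Q\to\mathbb R^D$ satisfies*
$$\|f(x)-f(y)\|\le\tfrac18\ \text{ if }d(x,y)=\tfrac1N,\qquad \|f(x)-f(y)\|\ge1\ \text{ if }d(x,y)=1 .$$
*Then $D\ge k$ and $\operatorname{diam}f(Q)\ge\kappa^{-k/D}/(36v)$.*

We first deduce the two lower bounds from the lemma.

*Proof of Theorem 1.1.* For the normalized $\ell_p$ norm we may take $\kappa=D^{-1/\bar p}$. Its unit ball lies in $\{\|y\|_1\le D\}$, which has volume $(2D)^D/D!\le(2e)^D$. The restriction of $f$ to $Q$ satisfies the hypotheses of Lemma 2.1. Hence
$$\operatorname{diam}f(Q)\ge \frac{D^{k/(\bar pD)}}{72e}\ge\frac{k^{k/(\bar pD)}}{200}.\qquad\square$$

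*Proof of Corollary 1.2.* We first verify the doubling dimension stated in Section 1.1. A ball in a cycle is covered by three balls of half the radius, so $\dim(T_{k,N})\le k\log3$. A ball of radius $1/N$ has at least $2^k$ points, while balls of half that radius are singletons. So $\dim(T_{k,N})\ge k$.

Let $f$ have coarse scaling distortion $\alpha(\epsilon)=C\log^C(2/\epsilon)$. Every pair lies in $\hat G(1/n)$, so the distortion of $f$ is at most $C(1+k\log(2N))^C$. Since $k\le N^{1/(C+1)}$, this is at most $N/8$ for large $k$.

Every ball of radius $1-1/N$ has $(1-\frac1{2N})^kn\ge n/2$ points. Thus all pairs at distance $1$ lie in $\hat G(1/2)$. Any two points $x,y$ are at distance $1$ from a common point $z$: take $z_1$ antipodal to $x_1$ and $z_2$ antipodal to $y_2$. So the image has diameter at most $2\alpha(1/2)=2C2^C$. Theorem 1.1 now gives
$$\frac{k\log k}{\bar pD}\le\log(400\,C\,2^C)\le11C.\qquad\square$$

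**Remark 2.2.** Let $E$ be a $D$-dimensional normed space with unit ball $B_E$. Its volume ratio is $\operatorname{vr}(E)=(\operatorname{vol}B_E/\operatorname{vol}\mathcal E)^{1/D}$, where $\mathcal E$ is the ellipsoid of largest volume in $B_E$. Choose coordinates in which $\mathcal E=\{\|y\|_2\le\sqrt D\}$. Then Lemma 2.1 applies with $\kappa=D^{-1/2}$ and $v=2e\operatorname{vr}(E)$. So Theorem 1.1 holds in $E$ with the bound $k^{k/(2D)}/(200\operatorname{vr}(E))$. The volume ratio is bounded in terms of the cotype 2 constant [8], and hence universally for subspaces of $L_p$ with $1\le p\le2$.

### 2.3 Proof of Lemma 2.1

Let $R=\operatorname{diam}f(Q)\ge1$. Extend $f$ multilinearly on each grid cell to a Lipschitz map $F:[0,1]^k\to\mathbb R^D$. If $u$ lies in a cell, then $F(u)$ is a convex combination of the images of its vertices. Therefore $\|F(u)-f(x)\|\le1/8$ for each vertex $x$ of that cell.

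Tile $\mathbb R^D$ by axis-parallel cubes of side $1/8$. Let $\Sigma_j$ be the union of the faces of dimension at most $j$.

**Claim 2.3.** *There is a continuous $\tilde F:[0,1]^k\to\Sigma_k$ with $\|\tilde F(u)-F(u)\|_\infty\le1/8$ for all $u$.*

*Proof.* If $D\le k$, take $\tilde F=F$. Otherwise start with $F$ and proceed for $j=D,D-1,\dots,k+1$. At step $j$ we have a continuous map into $\Sigma_j$ whose image has finite $k$-dimensional Hausdorff measure. Since $j>k$, each $j$-face has an interior point outside the image. Compose the map with the radial projections from these points to the boundaries of their faces.

The projections fix $\Sigma_{j-1}$, so the new map is continuous and takes values in $\Sigma_{j-1}$. The old image is compact, so it meets finitely many faces, and in each face the projection is Lipschitz on it. The new image therefore has finite $k$-dimensional measure. Finally, no step moves a point out of a closed cube that contains it. $\square$

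It follows that
$$\|\tilde F(u)-f(x)\|\le1/4\quad\text{for every vertex $x$ of a cell containing $u$.}\tag{2.1}$$
Let $S$ be the image of $\tilde F$, and define $g:\mathbb R^D\to\mathbb R^k$ by
$$g_i(y)=\min\{\|y-f(x)\|:x\in Q,\ x_i=0\}.$$
By (2.1), $g_i(\tilde F(u))\le1/4$ if $u_i=0$, and $g_i(\tilde F(u))\ge3/4$ if $u_i=1$. The Poincaré–Miranda theorem gives
$$g(S)\supseteq[1/4,3/4]^k.\tag{2.2}$$
As $g$ is Lipschitz, this implies $D\ge k$.

Each $g_i$ is $\kappa$-Lipschitz with respect to $\|\cdot\|_2$. By Hadamard's inequality, the restriction of $g$ to a $k$-face has Jacobian at most $\kappa^k$ in absolute value, almost everywhere. So the image of a $k$-face has volume at most $(\kappa/8)^k$.

By (2.1), every cube that meets $S$ lies within distance $R+3/8\le3R/2$ of $f(0)$. Comparing volumes, there are at most $(12vR)^D$ such cubes. Each has $3^D$ faces, so $S$ is covered by at most $(36vR)^D$ faces of dimension $k$. Now (2.2) yields
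$$2^{-k}\le(36vR)^D(\kappa/8)^k,$$
and the lemma follows. $\square$

## 3 Matching Embeddings

This section proves Theorems 1.3 and 1.4 with one construction. Throughout, $n\ge2$ and $k=\lceil\dim(X)\rceil\ge1$. A maximum over an empty set is $0$.

### 3.1 Proof Overview

**The framework.** As in [1], we sum maps over scales, adapt their slopes to the local growth of balls, and choose random coefficients by the Local Lemma. We use widely spaced scales and continuous coefficients as in [19]. The values of $\log(1/\epsilon)$ are grouped into doubly exponential *levels*, a device also found in [1].

**Counting patterns.** A map at scale $r$ may change completely within distance $r/k$. Applying the Local Lemma to an $r/k$-net then costs $k^{O(k)}$ dependencies, and Section 2 shows that this cost cannot be avoided everywhere. We show that a family built from $m$ partitions displays only $m^{O(k)}$ local patterns, even when $m$ is a constant.

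**Repairing failures.** Such a family misses a given point with probability $2^{-\Omega(m)}$. Near a missed point we switch on the next level, which has more partitions and a larger amplitude. The large values required by Theorem 1.1 still occur, but they affect few pairs.

### 3.2 A Padding Lemma with Few Patterns

Define
$$\ell(x,r)=\log\frac n{|B(x,r)|},\qquad b(x,r)=\ell(x,r/2)-\ell(x,33r).$$

**Definition 3.1.** *An* $(r,m)$-family *is a finite indexed family $\mathcal F$ of functions $\phi:X\to[0,1]$ with the following properties, where $\mathcal F(x)=\{\phi:\phi(x)>0\}$.*

- (F1) *Every support has diameter at most $40r$, and $|\mathcal F(x)|\le2m$ for all $x$.*
- (F2) *If $d(x,y)\le r/4$, then $|\phi(x)-\phi(y)|\le200\min\{k,b(x,r)\}\,d(x,y)/r$ for all $\phi$.*
- (F3) *If $m<k$, then $\mathcal F(x)$ takes at most $2^{30k}$ values as $x$ ranges over any ball of radius $r/m$.*

*The family* covers *$x$ if $\phi(x)=1$ for some $\phi$.*

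**Lemma 3.2.** *Let $r>0$ and let $m\ge1$ be an integer.*

1. *There is a random $(r,m)$-family that covers each $x$ with probability at least $1-(3/4)^m$, and always covers $x$ if $b(x,r)<1$.*
2. *If $m\ge C_0k^3$, for a universal constant $C_0\ge1$, then some $(r,m)$-family covers every point.*

*Proof.* Let $\gamma(x)=\log(|B(x,32r)|/|B(x,r)|)$. Then
$$\gamma(y)\le b(x,r)\quad\text{whenever }d(x,y)\le r/2.\tag{3.1}$$

*Heavy points.* Call $x$ heavy if $\gamma(x)<1$. Two heavy points cannot be at distance in $(2r,31r]$, since their $r$-balls would be disjoint and the point with the smaller ball would have $\gamma\ge1$. So the heavy points split into classes of diameter at most $2r$ that are more than $31r$ apart. For each class $H$ put
$$\phi_H(y)=\min\{1,(2-d(y,H)/r)_+\}.$$
These functions are $1/r$-Lipschitz, so they satisfy (F2) when $b(x,r)\ge1$. If $b(x,r)<1$, then $x$ is heavy and covered, and every $\phi_H$ is constant on $B(x,r)$.

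*One round.* Give a non-heavy point $x$ type 1 if $\gamma(x)\le k$, and type 2 otherwise. Put $\beta(x)=\min\{\gamma(x),k\}\ge1$. Let $Z$ be an $r$-net, and assign every point of $X$ to a nearest net point. Let $w_1(z)$ be the number of points assigned to $z$, and let $w_2(z)=1$. For $x$ of type $i$, let $W_x(t)$ be the total $w_i$-weight of $Z\cap B(x,t)$. Then
$$\log\big(W_x(31r)/W_x(2r)\big)\le7\beta(x).$$
Indeed, the left side is at most $\gamma(x)$ for type 1 and at most $k\log124$ for type 2.

A *round* is a weighted form of the random partition of [9, 13]. Choose $i\in\{1,2\}$ and $\sigma\in[10r,20r]$ uniformly. Give each $z\in Z$ an independent exponential clock of rate $w_i(z)$. Each $y\in X$ joins the cluster of the net point in $B(y,\sigma)$ whose clock rings first. Clusters have diameter at most $40r$.

Condition on $i$, and let $x$ have type $i$. For $t\le8r$, let $\nu(x,t)$ be the number of clusters meeting $B(x,t)$, and put
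$$L(x,t)=\log\big(W_x(\sigma+t)/W_x(\sigma-t)\big).$$
The center of such a cluster lies in $B(x,\sigma+t)$ and rings no later than every clock in $B(x,\sigma-t)$. A net point $z$ outside the smaller ball does so with probability at most $w_i(z)/W_x(\sigma-t)$. This gives the first of the following bounds, and integrating over $\sigma$ gives the second:
$$\mathbb E[\nu(x,t)-1\mid\sigma]\le2^{L(x,t)}-1,\qquad\mathbb E\,L(x,t)\le\frac{2t}{10r}\cdot7\beta(x).\tag{3.2}$$
By two applications of Markov's inequality, with probability at least $3/4$,
$$\nu(x,t)\le1+8\big(2^{12\beta(x)t/r}-1\big).$$
Let $t_x=r/(100\beta(x))$. Call $x$ *good* in the round if it has type $i$ and
$$\nu(x,t_x)=1,\qquad\nu(x,t_x+2r/m)\le2^{4+24k/m}.\tag{3.3}$$
The preceding estimate gives each condition with probability at least $3/4$. Including the choice of $i$, every non-heavy point is good with probability at least $1/4$.

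For each cluster $P$ define
$$\phi_P(y)=\max\{(1-d(x,y)/t_x)_+:x\in P\text{ is good}\}.$$
Its support lies in $P$. Only good points within $r/100$ of $y$ contribute to $\phi_P(y)$, so (3.1) gives (F2) with $100$ in place of $200$.

*Part 1.* Take the functions $\phi_H$ together with those of $m$ independent rounds. The covering claims, (F1) and (F2) follow from the above.

For (F3), let $B$ be a ball of radius $r/m$. If $B$ meets a support from some round, then $B\subseteq B(x,t_x+2r/m)$ for a point $x$ that is good in that round. By (3.3), $B$ meets at most $2^{4+24k/m}$ supports from that round, and these are disjoint. It also meets the support of at most one $\phi_H$. For $m<k$, the number of values of $\mathcal F(\cdot)$ on $B$ is therefore at most
$$2(1+2^{4+24k/m})^m\le2^{30k}.$$

*Part 2.* Property (F3) is now vacuous, so we drop the second condition in (3.3). By (3.2), each non-heavy $x$ has $L(x,2t_x)\le0.028$ for some value of $\sigma$. At the nearest multiple of $r/(100k)$ we then have $L(x,t_x)\le0.028$. With this $\sigma$ and the correct $i$, (3.2) shows that $x$ is good with probability at least $1/2$.

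For each $i$, and each of the $1000k+1$ multiples $\sigma$ of $r/(100k)$ in $[10r,20r]$, perform $M$ rounds with independent clocks. For each non-heavy point $x$ of an $r/(200k)$-net, consider the event that $x$ is never good. It has probability at most $2^{-M}$ and depends only on clocks within $21r$ of $x$. So it shares variables with at most $(33600k)^k$ such events. For a suitable $M=O(k\log(2k))$, the Local Lemma gives an outcome that covers the whole net.

All the functions are $100k/r$-Lipschitz, so every point of $X$ has $\phi\ge1/2$ for some $\phi$. Replace each $\phi$ by $\min\{1,2\phi\}$. There are $O(k^2\log(2k))\le m$ rounds, so the result is an $(r,m)$-family that covers $X$. $\square$

We turn a family into a map using random exponential shifts, in the spirit of [18]. Let $\mu=2\ln(4m)$. For $\phi\in\mathcal F$ and $1\le i\le D$, let the *shifts* $\xi_{\phi,i}$ be independent, with density $\mu e^{\mu t}/(4m-1)$ on $[0,1/2]$. Define $U:X\to[0,1]^D$ by
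$$U(x)_i=\max_{\phi\in\mathcal F}\,(\phi(x)-\xi_{\phi,i})_+ .$$
The value $U(x)$ depends only on the shifts of $\mathcal F(x)$. Also $\|U(x)-U(y)\|_\infty\le\max_\phi|\phi(x)-\phi(y)|$.

**Claim 3.3.** *If $\phi(x)>1/2$ for some $\phi$, then $U(x)_i$ has a density bounded by $4\ln(4m)$.*

*Proof.* In this case $U(x)_i$ is the maximum of the independent variables $Y_\phi=\phi(x)-\xi_{\phi,i}$ over $\phi\in\mathcal F(x)$. The density of $Y_\phi$ at $y$ is at most $\mu\Pr[Y_\phi\ge y]+\mu/(4m-1)$. Multiply by $\prod_{\phi'\ne\phi}\Pr[Y_{\phi'}<y]$ and sum over $\phi$. The density of the maximum is then at most
$$\mu\Pr[\text{exactly one }Y_\phi\ge y]+\frac{2m\mu}{4m-1}\le2\mu.\qquad\square$$

### 3.3 The Embedding

Let $K=\lceil30/\theta\rceil$ and $D=4008Kk$. Fix an integer $\tau_0\ge2^{60}K^4$. For each level $s\ge0$ put
$$\tau_s=\tau_0^{2^s},\qquad m_s=\tau_s^K .$$
The *scales* of level $s$ are the integer powers of $\tau_s$ in $[d_{\min}/\tau_s^2,\operatorname{diam}X]$, where $d_{\min}$ is the least positive distance. For each such scale $r$, fix an $(r,m_s)$-family $\mathcal F_{s,r}$, and let $U_{s,r}$ be its map. The *defect* of level $s$ is
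$$h_s(x)=\max_r\ r\Big(1-\max_{\phi\in\mathcal F_{s,r}}\phi(x)\Big).$$
We assume that $h_s\equiv0$ for all large $s$. This will hold for both choices of families in Section 3.4.

Let $r^{(s)}(x)$ be the least $r\ge0$ with $\ell(x,r)\le m_s$. This function is $1$-Lipschitz, and it vanishes for large $s$. Set $\rho_0\equiv\operatorname{diam}X$, and for $s\ge1$ set
$$R_s(x)=\max\Big\{r^{(s)}(x),\ \max_{j\ge s-1}\tau_j^{18}h_j(x)\Big\},\qquad\rho_s(x)=R_s(x)/\tau_s^8 .$$
The functions $R_s$ are non-increasing in $s$ and eventually zero.

Level $s$ acts at $x$ only on scales below $\rho_s(x)$. With $\chi_r(\rho)=\min\{r,(\rho-r)_+\}$, define
$$f_{s,r}(x)=\tau_s^3\,\chi_r(\rho_s(x))\,U_{s,r}(x),\qquad F_s=\sum_rf_{s,r},$$
$$f=\Big(\sum_{s\text{ even}}F_s\Big)\oplus\Big(\sum_{s\text{ odd}}F_s\Big):X\to\mathbb R^{2D}.$$

Within a level the intervals $(r,2r)$ are disjoint, so $\sum_r|\chi_r(\rho)-\chi_r(\rho')|\le|\rho-\rho'|$. In particular,
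$$\|F_s(x)\|_\infty\le\tau_s^{-5}R_s(x)\qquad(s\ge1).\tag{3.4}$$
Write
$$\delta_{t,r}(x,y)=\max_{\phi\in\mathcal F_{t,r}}|\phi(x)-\phi(y)|,\qquad\Delta_s(x,y)=\sum_{t\le s}\sum_r r\,\delta_{t,r}(x,y),$$
$$V_s(x,y)=\sum_{t\le s}\sum_r\|f_{t,r}(x)-f_{t,r}(y)\|_\infty .$$
The next three statements hold for all values of the shifts.

**Claim 3.4.** $V_s(x,y)\le d(x,y)+2\tau_s^9\Delta_s(x,y)+|R_{s+1}(x)-R_{s+1}(y)|$.

*Proof.* Varying the two non-constant factors of $f_{t,r}$ in turn gives
$$V_s(x,y)\le\tau_s^3\Delta_s(x,y)+\sum_{t=1}^s\tau_t^{-5}|R_t(x)-R_t(y)|.$$
For $1\le t\le s$, the function $R_t$ is the maximum of $r^{(t)}$, of $R_{s+1}$, and of the functions $\tau_j^{18}h_j$ with $t-1\le j<s$. For these $j$ we have $\tau_j^{18}\le\tau_s^9$ and $|h_j(x)-h_j(y)|\le\Delta_s(x,y)$. The claim follows because $\sum_t\tau_t^{-5}\le1$. $\square$

**Claim 3.5.** *Fix a level $t$ and $r_0>0$. Then $\sum_{r<r_0}r\,\delta_{t,r}(x,y)\le2r_0$. If $r_0\ge4d(x,y)$, then also*
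$$\sum_{r\ge r_0}r\,\delta_{t,r}(x,y)\le200\,\ell(x,r_0/2)\,d(x,y).$$

*Proof.* The first sum is bounded by a geometric series. For the second, the intervals $[r/2,33r]$ are disjoint, so
$$\sum_{r\ge r_0}b(x,r)\le\ell(x,r_0/2).\tag{3.5}$$
Now apply (F2). $\square$

**Lemma 3.6.** *Let $d=d(x,y)>0$ and $1\le a\le m_s$. Suppose that both $z\in\{x,y\}$ satisfy $\ell(z,d)\le a$ and $\tau_j^{18}h_j(z)\le d$ for all $j\ge s$. Then $\|f(x)-f(y)\|_\infty\le\tau_s^{10}\,a\,d$.*

*Proof.* The hypotheses give $R_{s+1}\le d$ at both points. By (3.4), the levels above $s$ contribute at most $d$. Claim 3.5 with $r_0=4d$ gives $\Delta_s(x,y)\le208(s+1)ad$. By Claim 3.4, the total is at most
$$3d+416(s+1)\tau_s^9ad\le\tau_s^{10}ad.\qquad\square$$

The remaining ingredient is the bound on contraction.

**Lemma 3.7.** *The shifts can be chosen so that $f$ is non-contractive into $\ell_p^{2D}$ for all $1\le p\le\infty$.*

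We prove it in Section 3.5, after deducing the theorems.

### 3.4 Proofs of Theorems 1.3 and 1.4

*Proof of Theorem 1.3.* Take $\tau_0=\max\{2^{60}K^4,\lceil(C_0k^3)^{1/K}\rceil\}$. Then part 2 of Lemma 3.2 applies at every level, and all the defects vanish. Choose the shifts by Lemma 3.7.

Let $a=\log(2/\epsilon)$, and let $s$ be the least level with $m_s\ge a$. Then $\tau_s\le\max\{\tau_0,a^{2/K}\}$. Every pair in $\hat G(\epsilon)$ satisfies the hypotheses of Lemma 3.6. Its distortion is therefore at most $\tau_s^{10}a=O_\theta((k+a)^\theta a)$. $\square$

*Proof of Theorem 1.4.* Take $\tau_0=2^{60}K^4$, and choose the families at random by part 1 of Lemma 3.2. By (3.5), a point has $b(x,r)\ge1$ for at most $\log n$ scales of a level. So $\Pr[h_s\not\equiv0]\le(3/4)^{m_s}n\log n$. These probabilities are summable, and almost surely $h_s\equiv0$ for all large $s$.

For an integer $a\ge1$, let $s(a)$ be the least level with $m_s\ge40a$. Call a pair $\{x,y\}$ at distance $d$ *$a$-far* if $\ell(x,d)\le a$ and $\ell(y,d)\le a$. For each $x$, at most $2^{-a}(n-1)$ points $y\ne x$ have $\ell(x,d(x,y))>a$. Hence all but a $2\cdot2^{-a}$ fraction of the pairs are $a$-far.

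Call an $a$-far pair *$a$-unlucky* if $\tau_j^{18}h_j(z)>d$ for some $j\ge s(a)$ and some $z\in\{x,y\}$. In that case $z$ is uncovered at a scale $r>d/\tau_j^{18}$ of level $j$. At most $19$ such scales are below $2d$. By (3.5), at most $a$ of the others have $b(z,r)\ge1$. So the pair is $a$-unlucky with probability at most
$$2(a+19)\sum_{j\ge s(a)}(3/4)^{m_j}\le4(a+19)(3/4)^{40a}\le2^{-9a}.$$
By Markov's inequality and a union bound, we can fix the families so that, for every $a$, at most a $2^{-a}$ fraction of the pairs are $a$-unlucky. Now choose the shifts by Lemma 3.7.

Given $\epsilon$, let $a=\lceil\log(3/\epsilon)\rceil$. Lemma 3.6 applies with $s=s(a)$ to all but an $\epsilon$ fraction of the pairs. Since $\tau_{s(a)}\le\max\{\tau_0,(40a)^{2/K}\}$, these pairs have distortion $O_\theta(a^{1+\theta})$.

Finally, scaling distortion $\alpha$ bounds the $\ell_q$-distortion by $(\int_0^1\alpha(\epsilon)^q\,d\epsilon)^{1/q}$. Here this is $O_\theta(q^{1+\theta})$. $\square$

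### 3.5 Contraction Analysis

For a level $s$ and a scale $r$ of that level, write $\tau=\tau_s$ and $m=m_s$, and let
$$Y_{s,r}=\{x:R_{s+1}(x)<\tau^{18}r/2\}.$$
The following partition takes the place of a fine net in the Local Lemma.

**Lemma 3.8.** *The set $Y_{s,r}$ has a partition into cells, not depending on the shifts, with two properties. Every ball of radius $\tau^2r$ meets at most $m^{250k}$ cells. Any $x,x'$ in the same cell have $V_s(x,x')\le2r$ for all values of the shifts.*

#### 3.5.1 Proof of Lemma 3.7

Consider a pair at distance $d$. Its *level* is the largest $s$ such that $\rho_s\ge d$ at one of its points. Order the pair as $(x,y)$ with $\rho_s(x)\ge d$. Its *scale* is the scale $r$ of level $s$ with $100r\le d<100\tau r$.

By the maximality of $s$, both points have $R_{s+1}<\tau^{16}d<\tau^{18}r/2$, so they lie in $Y_{s,r}$. Since $\tau^{18}h_s\le R_{s+1}$, we get $h_s(x)<r/2$. Thus Claim 3.3 applies to $U_{s,r}(x)$. Since $\rho_s(x)\ge2r$, we also have $f_{s,r}(x)=\tau^3r\,U_{s,r}(x)$.

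We fix the shifts in steps $(s,r)$, by increasing level and, within a level, by decreasing scale. At step $(s,r)$, let $\Psi$ be the sum of the maps $f_{t,r'}$ with $t\equiv s\pmod2$, over this step and all earlier ones.

For each ordered pair of cells containing a pair of level $s$ and scale $r$, choose one such pair $(x,y)$ as a representative. Say that coordinate $i$ *fails* for the representative if
$$|\Psi(x)_i-\Psi(y)_i|<10\tau^2r.$$
Its bad event is that more than $D/2$ coordinates fail.

By (F1), $\mathcal F_{s,r}(x)$ and $\mathcal F_{s,r}(y)$ are disjoint. Condition on the shifts of the latter. By Claim 3.3 the coordinates then fail independently, each with probability at most
$$80\ln(4m)/\tau\le160K\ln\tau/\tau\le\tau^{-1/2},$$
where the last step uses $\tau\ge2^{60}K^4$. So the bad event has probability at most
$$2^D\tau^{-D/4}\le\tau^{-D/8}=m^{-501k}.$$

If two representatives share a shift, then a point of one is within $40r$ of a point of the other. All four points then lie in $B(x,\tau^2r)$. By Lemma 3.8, each event shares variables with at most $m^{500k}$ events. The Local Lemma gives shifts for this step that avoid all the bad events.

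Now let $(x,y)$ be any pair of level $s$ and scale $r$. Comparing it with its representative, Lemma 3.8 gives
$$|\Psi(x)_i-\Psi(y)_i|\ge10\tau^2r-4r$$
for at least $D/2$ coordinates. The remaining terms of this block of $f$ are nonnegative. At either point, the smaller scales of level $s$ sum to at most $2\tau^2r$ in each coordinate. By (3.4), the levels $t\ge s+2$ sum to at most $2\tau^{-20}R_{s+1}\le r$.

So $f(x)$ and $f(y)$ differ by at least $7\tau^2r\ge4d$ in a quarter of the $2D$ coordinates. Their normalized $\ell_1$ distance is at least $d$, and hence so is their normalized $\ell_p$ distance for every $p$. $\square$

#### 3.5.2 Proof of Lemma 3.8

Recall that $m\ge\tau^{30}$. Call a scale $r'$ of a level $t\le s$ *intermediate* if $\tau^{-12}r\le r'<\tau^{18}r$. Level $t$ has at most $30\cdot2^{s-t}$ intermediate scales. Their total number over these levels is at most $60\cdot2^s\le\log\tau$.

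Let $\eta=r/m^4$ and fix an $\eta$-net. For $x\in Y_{s,r}$ record the following data:

1. A nearest net point to $x$, and the integer $\lfloor R_{s+1}(x)/r\rfloor$.
2. Only if $m<k$: for every intermediate $(t,r')$, the set $\mathcal F_{t,r'}(x)$ and the integers $\lfloor\tau^{30}\phi(x)\rfloor$ for $\phi$ in this set.

A cell consists of the points with the same record.

*The number of cells.* In a ball of radius $\tau^2r$, item 1 has at most $(8\tau^2m^4)^k\cdot\tau^{18}\le m^{6k}$ values. Suppose $m<k$ and fix the net point. Every intermediate scale has $\eta\le r'/m_t$. By (F3), the sets in item 2 have at most $2^{30k\log\tau}\le m^k$ joint values. By (F1), the number of integers in item 2 is at most
$$\sum_{t\le s}30\cdot2^{s-t}\cdot2m_t\le120m\le120k,$$
and each takes at most $m^2$ values. In total there are at most $m^{247k}$ records.

*Variation within a cell.* Let $x,x'$ have the same record, so $d(x,x')\le2\eta$. We claim that $\delta_{t,r'}(x,x')\le\tau^{-30}$ at every intermediate scale. If $m<k$, this follows from item 2. If $m\ge k$, then (F2) bounds it by
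$$400m\eta/r'\le400\tau^{12}/m^3\le\tau^{-30}.$$
So each intermediate scale contributes at most $\tau^{-12}r$ to $\Delta_s(x,x')$.

By Claim 3.5, the smaller scales contribute at most $2\tau^{-12}r$ per level. Since $x\in Y_{s,r}$, we have $\ell(x,\tau^{18}r/2)\le m_{s+1}=m^2$. The same claim bounds the contribution of the larger scales by $400m^2\eta\le\tau^{-12}r$ per level. Hence
$$\Delta_s(x,x')\le(3(s+1)+\log\tau)\,\tau^{-12}r\le\tau^{-10}r.$$
Item 1 gives $|R_{s+1}(x)-R_{s+1}(x')|\le r$. By Claim 3.4,
$$V_s(x,x')\le2\eta+2r/\tau+r\le2r.\qquad\square$$

## 4 Conclusion

For fixed $p<\infty$, we have determined the dimension needed for polylogarithmic scaling distortion, in both the ordinary and the coarse sense. Two questions remain.

First, the lower bound weakens as $p$ grows and gives nothing for $p=\infty$. A different example would be needed there, since the torus embeds into $\ell_\infty^{2k}$ with constant distortion. Is dimension $O(\dim(X))$ enough for polylogarithmic coarse scaling distortion in $\ell_\infty$, or in a normed space chosen to suit $X$?

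Second, our results do not decide whether the factor $\log^\theta n$ can be removed from the worst-case distortion in [1, Theorem 1.1]. They do show that a non-contractive Euclidean embedding with distortion $O(\log n)$ and dimension $O(\dim(X))$ would, for some spaces, have to enlarge the diameter by a factor $\dim(X)^{\Omega(1)}$.
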